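# The Edge-Weighted Clique Problem: a short proof for the (α, β)-facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_C(b)$ be the convex hull of the node-edge incidence vectors of the cliques of $K_n$ with at most $b$ nodes. Macambira and de Souza proved that the $(\alpha,\beta)$-inequality on disjoint node sets $S$ and $T$ defines a facet of $\mathcal P_C(b)$ when $\alpha=\beta+1\ge2$ is an integer, $|T|\ge\alpha+1$ and $b\ge\alpha+4$. We give a short, self-contained proof, which needs only $b\ge\alpha+3$. A single equation eliminates all coefficients involving $T$. The nodes of $T$ can then be used as padding to eliminate all other coefficients at once. The same proof covers the Boolean Quadric Polytope. For $\alpha\ge2$, $|S\cup T|\ge3$ and $b\ge2$, we also determine exactly when the inequality defines a facet.

**Key Words:** Edge-Weighted Cliques, Facets, Boolean Quadric Polytope, Cardinality Constraints

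## 1 Introduction

Given weights on the edges of the complete graph $K_n=(V,E)$ and an integer $b$, the Maximum Edge-Weighted Clique Problem asks for a heaviest clique on at most $b$ nodes. Its formulation with node and edge variables gives the polytope $\mathcal P_C(b)$. Without the bound $b$, one obtains the Boolean Quadric Polytope $\mathcal P_B$.

Padberg [7] found the clique, cut and generalized cut facets of $\mathcal P_B$. Park, Lee and Park [8] studied the first two classes for $\mathcal P_C(b)$. Macambira and de Souza [6] placed all three in the class of $(\alpha,\beta)$-inequalities. Their main result [6, Theorems 3.1–3.3] says that these inequalities are valid and that, for integers $\alpha=\beta+1\ge2$ and $|T|\ge\alpha+1$, they define facets of $\mathcal P_B$, and of $\mathcal P_C(b)$ if $b\ge\alpha+4$. Further facets of $\mathcal P_C(b)$ appear in [5] and [10].

We know of two earlier routes to these facets. The proof in [6] treats a special case first. It finds the coefficients of an equation of the face in seven claims, according to how nodes and edges lie with respect to $S$, $T$ and $V\setminus(S\cup T)$.

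The second route applies to $\mathcal P_B$. Complementing the variables of $S$ (*switching*) turns the inequality into a clique inequality, so one can quote [7]. One can also quote results on hypermetric facets of the cut polytope (see [3] and [4]). These reductions rest on another facet theorem. Moreover, switching does not preserve the cardinality bound, so to reach $\mathcal P_C(b)$ one has to reopen the proof of that theorem and track the points it uses.

In this paper we give a direct proof in three short claims. It uses no switching, lifting or earlier facet theorem, and it needs no separate arguments for $S$ and for $V\setminus(S\cup T)$. Only one coefficient is ever matched with that of the given inequality.

Several ingredients are known. Boros and Hammer [2] viewed valid inequalities as nonnegative quadratic functions. Products of consecutive integers are used in [2], [6] and [9]. Subtracting the equations of two nearby tight points is a standard device, found for example in [1] and [6]. Our contribution is the order of elimination: we first remove $T$ from the equation, and then use $T$ to complete any set of at most two other nodes to a tight point.

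Section 2 fixes the notation and Section 3 contains the proof. Section 4, which is not needed for that proof, gives the exact bound on $b$. Section 5 closes with a remark on more general weights.

## 2 The Polytope and Its Affine Functions

We identify a clique with its node set $U\subseteq V$. Its incidence vector $(x,y)\in\{0,1\}^{V\cup E}$ has $x_i=1$ exactly when $i\in U$, and $y_{ij}=x_ix_j$. The set $U$ is *feasible* if $|U|\le b$, and $\mathcal P_C(b)$ is the convex hull of the incidence vectors of the feasible sets. We allow $b>n$, so that $\mathcal P_C(b)=\mathcal P_B$ for all $b\ge n$.

We write $E(T)$ for the edges inside $T$, $E(S:T)$ for the edges between $S$ and $T$, and $U+i$ for $U\cup\{i\}$. An affine function $g$ of $(x,y)$ takes, at the incidence vector of $U$, the value

$$g(U)=g_0+\sum_{i\in U}g_i+\sum_{ij\in E(U)}g_{ij},$$

where $g_0$ is the constant term and $g_{ij}=g_{ji}$.

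**Proposition 2.1** *If $g(U)=0$ whenever $|U|\le2$, then $g=0$. Hence $\mathcal P_C(b)$ is full-dimensional for $b\ge2$.*

**Proof:** The empty set gives $g_0=0$, the singletons then give $g_i=0$, and the pairs give $g_{ij}=0$. □

Let $b\ge2$, and let $f$ be a nonzero affine function that is nonnegative on $\mathcal P_C(b)$. A *root* is a feasible set $U$ with $f(U)=0$. The codimension of the face $f=0$ equals the dimension of the space of affine functions vanishing at all roots. Thus $f\ge0$ defines a facet if and only if every such function is a multiple of $f$.

## 3 The (α, β)-*Inequalities*

Fix disjoint sets $S,T\subseteq V$, with $s=|S|$ and $t=|T|$, and integers $\alpha=\beta+1$. The set $S$ may be empty. The **$(\alpha,\beta)$-inequality** is

$$\sum_{e\in E(S:T)}y_e-\sum_{e\in E(T)}y_e-\sum_{e\in E(S)}y_e-\alpha\sum_{i\in S}x_i+\beta\sum_{i\in T}x_i\le\frac12\alpha\beta.\tag{1}$$

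Let $f$ be its right-hand side minus its left-hand side, and put $w(U)=|U\cap T|-|U\cap S|$.

**Proposition 3.1** *Inequality (1) is valid for $\mathcal P_C(b)$. Its roots are the feasible sets $U$ with $w(U)\in\{\beta,\beta+1\}$.*

**Proof:** For $p=|U\cap T|$ and $q=|U\cap S|$ we have

$$f(U)=\frac{\alpha\beta}2-pq+\binom p2+\binom q2+\alpha q-\beta p=\frac12\,(w(U)-\beta)(w(U)-\beta-1),$$

and a product of two consecutive integers is nonnegative. □

The next lemma is the padding step.

**Lemma 3.1** *Let $\beta\ge1$ and $t\ge\beta+2$. For every $W\subseteq V\setminus T$ with $|W|\le2$ there is a set $U$ with*

$$U\setminus T=W,\qquad w(U)=\beta,\qquad |U|=\beta+|W|+|W\cap S|.$$

*If $|W|\le1$, then $U$ can be chosen to avoid any given node of $T$.*

**Proof:** Add to $W$ any $\beta+|W\cap S|$ nodes of $T$. This number is at most $t$, and at most $t-1$ if $|W|\le1$. □

We now prove the theorem of Macambira and de Souza, with their bound on $b$ lowered by one.

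**Theorem 3.1** *Let $\alpha=\beta+1\ge2$ and $t\ge\alpha+1$. Then (1) defines a facet of $\mathcal P_C(b)$ for every $b\ge\alpha+3$. In particular, it defines a facet of $\mathcal P_B$.*

**Proof:** Let $g$ be an affine function vanishing at all roots. If $w(U)=\beta$, $|U|<b$ and $i\in T\setminus U$, then $U$ and $U+i$ are both roots. Therefore

$$g(U+i)-g(U)=g_i+\sum_{j\in U}g_{ij}=0.\tag{2}$$

**Claim 1.** The coefficients of $g$ on $E(T)$ have a common value $\lambda$.

*Proof.* Given distinct $i,j,k\in T$, choose $A\subseteq T\setminus\{i,j,k\}$ with $|A|=\beta-1$. This is possible because $0\le\beta-1\le t-3$. Comparing (2) for $U=A+j$ and $U=A+k$ gives $g_{ij}=g_{ik}$. The claim follows, since any two edges of $E(T)$ either meet or both meet a third.

The function $f$ vanishes at all roots and has coefficient $1$ on every edge of $E(T)$. We replace $g$ by $g-\lambda f$. The coefficients of $g$ on $E(T)$ are now zero, and it remains to show that $g=0$.

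**Claim 2.** $g(U)=g(U\setminus T)$ for all $U\subseteq V$.

*Proof.* Fix $i\in T$. Equation (2) now reads $g_i+\sum_{v\in U\setminus T}g_{iv}=0$. By Lemma 3.1, we can apply it with $U\setminus T$ empty or equal to any singleton $\{v\}$ outside $T$. Hence $g_i=0$ and $g_{iv}=0$, so no term of $g$ involves a node of $T$.

**Claim 3.** $g(W)=0$ whenever $|W|\le2$.

*Proof.* By Claim 2 we may assume $W\cap T=\emptyset$. The set $U$ of Lemma 3.1 has at most $\beta+4\le b$ nodes, so it is a root. By Claim 2 again, $g(W)=g(U)=0$.

Proposition 2.1 now gives $g=0$. For $\mathcal P_B$, take $b\ge\max\{n,\alpha+3\}$. □

## 4 The Exact Cardinality Bound

The roots used above are small enough to give the best possible bound on $b$. Define

$$b_0=\begin{cases}\alpha&\text{if }T=V,\\ \alpha+1+\min\{s,2\}&\text{otherwise.}\end{cases}$$

The case $S=\emptyset$ of the next theorem concerns the clique inequalities, treated in [8]. We include the theorem to show that the short proof loses nothing, and we make no claim of priority for the bound.

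**Theorem 4.1** *Let $\alpha=\beta+1\ge2$, $s+t\ge3$ and $b\ge2$. Then (1) defines a facet of $\mathcal P_C(b)$ if and only if $t\ge\alpha+1$ and $b\ge b_0$.*

**Proof:**

*Sufficiency:* We check that the roots in the proof of Theorem 3.1 have at most $b_0$ nodes. Those contained in $T$ have at most $\alpha$ nodes, and no others occur if $T=V$. For any other root used, let $W$ be its part outside $T$. In Claim 2, the root has at most $\beta+2+|W\cap S|$ nodes, counting the added node $i$. In Claim 3, it has $\beta+|W|+|W\cap S|$ nodes. Both numbers are at most $\alpha+1+\min\{s,2\}$.

*Necessity:* In each case we give an affine function that vanishes at all roots and is not a multiple of $f$.

Suppose first that $t\le\alpha$.

- If $t\le1$, no root meets $S$. Take $x_v$ for some $v\in S$.
- If $2\le t\le\alpha$, each root misses at most one node of $T$. Take $1-x_i-x_j+y_{ij}$ for distinct $i,j\in T$.

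Neither function is a multiple of $f$, which has at least three nonzero edge coefficients.

Now suppose that $t\ge\alpha+1$ and $b<b_0$.

- If $T=V$, every root has exactly $\beta$ nodes. Take $\sum_{i\in V}x_i-\beta$.
- If $T\ne V$ and $s\le1$, choose $v\notin T$, with $v\in S$ if $s=1$. A root containing $v$ has at least $\beta+s$ nodes in $T$, and at most $b-1\le\beta+s$. Take $\sum_{i\in T}y_{iv}-(\beta+s)x_v$.
- If $s\ge2$, choose distinct $u,v\in S$. A root containing both would have at least $\beta+4>b$ nodes. Take $y_{uv}$.

These three functions are nonzero and have zero coefficients on $E(T)$, so they are not multiples of $f$. □

**Remark.** Proposition 3.2 of the report [6], on the special case $\alpha=t-s$, asks only for $b\ge3$. That bound is too weak. For $s=1$, $t=3$, $n=4$ and $b=3$, there are nine roots, while a facet needs at least ten. For $t-s\ge2$, Theorem 4.1 gives the correct bound. The main theorem of [6] holds as stated, by Theorem 3.1 above.

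## 5 Conclusions

For $\alpha=\beta+1\ge2$, $t\ge\alpha+1$ and $b\ge b_0$, the facet property of (1) follows from equation (2) and padding by nodes of $T$.

The nodes outside $T$ enter the three claims only through the amount of padding they need. To see this, give weight $1$ to the nodes of $T$ and an integer weight $w_v$ to each other node, and let $w(U)$ be the total weight of $U$. Suppose that $1\le\beta\le t-2$, that $0\le\beta-w_v\le t-1$ for all $v\notin T$, and that $0\le\beta-w_u-w_v\le t$ for all distinct $u,v\notin T$. Pad each $W$ with $\beta-w(W)$ nodes of $T$. The same three claims, with no bound on the size of the roots, then show that the linearization of $\frac12(w(U)-\beta)(w(U)-\beta-1)\ge0$, an inequality of the type studied in [2], defines a facet of $\mathcal P_B$.

## References

[1] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

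[2] E. Boros and P. L. Hammer. Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. *Mathematics of Operations Research*, 18:245–253, 1993.

[3] E. Boros and I. Lari. *Some properties of the Boolean Quadric Polytope*. Technical report, Sapienza Università di Roma, 2010.

[4] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[5] F. Djeumou Fomeni. *A new family of facet defining inequalities for the maximum edge-weighted clique problem*. Les Cahiers du GERAD G-2015-71, 2015.

[6] E. M. Macambira and C. C. de Souza. *The edge-weighted clique problem: valid inequalities, facets and polyhedral computations*. Relatório Técnico IC-97-14, Universidade Estadual de Campinas, 1997. Journal version: *European Journal of Operational Research*, 123:346–371, 2000. Our statement numbers and comparisons refer to the report.

[7] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

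[8] K. Park, K. Lee, and S. Park. An extended formulation approach to the edge-weighted maximal clique problem. *European Journal of Operational Research*, 95:671–682, 1996.

[9] H. D. Sherali, Y. Lee, and W. P. Adams. A simultaneous lifting strategy for identifying new classes of facets for the Boolean quadric polytope. *Operations Research Letters*, 17:19–26, 1995.

[10] M. M. Sørensen. New facets and a branch-and-cut algorithm for the weighted clique problem. *European Journal of Operational Research*, 154:57–70, 2004.
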